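# On the existence of quasi-greedy bases in ball algebras, polydisc algebras and $c_0$-sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dilworth, Kalton and Kutzarova proved that the disc algebra has no quasi-greedy basis. We show that the ball algebra and the polydisc algebra in $n$ variables have one for every $n\ge2$. The proof uses a characterization, in terms of finite-dimensional complemented subspaces, of the spaces with a quasi-greedy basis among those which have a basis and are isomorphic to their own $c_0$-sum. We also show that a real Banach space with a basis has a conditional quasi-greedy basis if it contains a complemented semi-normalized unconditional basic sequence with no subsequence equivalent to the unit vector basis of $c_0$.

## 1. Introduction

Let $(e_i)$ be a semi-normalized Schauder basis of a Banach space $X$. The Thresholding Greedy Algorithm of Konyagin and Temlyakov [15] approximates a vector by retaining its largest coefficients. The basis is *quasi-greedy* if these approximations always converge. By a theorem of Wojtaszczyk [20], this happens exactly when the operators
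$$\mathcal G_ax=\sum_{|e_i^*(x)|\ge a}e_i^*(x)e_i\qquad(a>0)$$
satisfy $\|\mathcal G_ax\|\le K\|x\|$ for some constant $K$.

Dilworth, Kalton and Kutzarova [9] studied which spaces admit such a basis. Extending [20], they proved that a space with a basis has a quasi-greedy basis if it has a complemented subspace with a symmetric basis which is not isomorphic to $c_0$. They also treated direct sums with certain "good" unconditional sequence spaces. In the other direction, they deduced from Grothendieck's theorem, and from Bourgain's version of it [6], that $C[0,1]$ and the disc algebra have no quasi-greedy basis. Their construction was developed further in [2], and [3] surveys the subject.

These constructions need a host sequence in which all sums of $m$ terms are large when $m$ is large. This excludes $c_0$-sums of finite-dimensional spaces, and also the original Tsirelson space. The present paper treats such hosts. Our main application concerns the algebras $A(\mathbb B_n)$ and $A(\mathbb D^n)$ of functions which are holomorphic on the ball or polydisc of $\mathbb C^n$ and continuous on its closure:

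> *Each of $A(\mathbb B_n)$ and $A(\mathbb D^n)$ has a quasi-greedy basis if and only if $n\ge2$* (Theorem 6.4).

Thus, in a suitable basis, thresholding converges uniformly for every function in these algebras when $n\ge2$, although no basis achieves this when $n=1$.

In Section 3 we solve the existence problem for spaces $X$ which have a basis and are isomorphic to $c_0(X)$. Apart from $c_0$ itself, such a space has a quasi-greedy basis precisely when it contains uniformly complemented finite-dimensional spaces with uniformly quasi-greedy bases that are not uniformly equivalent to the unit vector bases of the spaces $\ell_\infty^m$.

In Section 4, for real spaces, we replace the conditions on a good basis in [9] by the absence of a $c_0$-subsequence. It follows that a real space which has a quasi-greedy basis and does not contain $c_0$ has a conditional one. In both sections, the idea of exchanging a vector of a given basis for a widely spread vector of the host comes from [20] and [9].

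Sections 5 and 6 contain the function theory. We find complemented copies of $\ell_1^N$ in ideals of functions vanishing on finitely many complex lines. We then remove the vanishing condition by averaging over many scales. The polynomials of Section 5 were suggested by Cole's adjunction of roots (see [12]). For the bidisc we use lacunary transference, as in Bourgain [5].

Our terminology follows [16]. We write $X\sim Y$ for isomorphism. A space $E$ is *$\lambda$-complemented* in $X$ if there are operators $J:E\to X$ and $P:X\to E$ with $PJ=\mathrm{id}_E$ and $\|J\|\,\|P\|\le\lambda$. Scalars are real or complex in Sections 2 and 3, real in Section 4, and complex afterwards.

## 2. Preliminaries

Call a finite or infinite basis *$K$-quasi-greedy* if its basis constant and all the norms $\|e_i\|,\|e_i^*\|$ are at most $K$, and $\|\mathcal G_ax\|\le K\|x\|$ for all $a$ and $x$. For a finite set $B$ of indices, put
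$$\Phi(B)=\sup\Big\{\Big\|\sum_{i\in B}c_ie_i\Big\|:|c_i|\le1\Big\}=\sup_{\|f\|\le1}\sum_{i\in B}|f(e_i)|.$$
For a finite-dimensional space $E$ with a given basis, $\Phi(E)$ is the value of $\Phi$ on the whole index set. The following estimate is contained in [9, Lemmas 2.1 and 2.2]; see [1] for complex scalars.

**Lemma 2.1.** *For a $K$-quasi-greedy basis,*
$$\Phi(\{i:|e_i^*(x)|\ge a\})\le C(K)\|x\|/a.$$

It follows that the complexification of a real quasi-greedy basis is quasi-greedy. Likewise, a complex quasi-greedy basis $(e_j)$ gives a quasi-greedy basis $e_1,ie_1,e_2,ie_2,\dots$ of the underlying real space. In both cases the two ways of thresholding differ by coefficients of size $O(a)$ on a set with $\Phi=O(\|x\|/a)$.

**Lemma 2.2.** *Let $(X_n)$ be a finite-dimensional decomposition of $X$ in which every $X_n$ has a $K$-quasi-greedy basis. Put $d_n=\sum_{m\le n}\dim X_m$. Suppose that there are $n_0$ and $C$ such that*
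$$\Big\|\sum_{n>\max(r,n_0)}\mathcal G_ax_n\Big\|\le C\tag{2.1}$$
*whenever $r\ge1$, $ad_r>1$, and $x=\sum x_n$ is a finite sum with $x_n\in X_n$ and $\|x\|\le1$. Then the concatenated basis is quasi-greedy.*

*Proof.* The concatenation is a semi-normalized basis. Given $a$, take the least $r$ with $ad_r>1$, and set $d_0=0$. Then
$$\Big\|\sum_{n<r}(x_n-\mathcal G_ax_n)\Big\|\le Kad_{r-1}\le K.$$
The terms $\mathcal G_ax_n$ with $r\le n\le\max(r,n_0)$ are individually bounded, and (2.1) controls the rest. Finally, $\mathcal G_a$ takes the same value at an arbitrary vector as at its sufficiently long partial sums. ∎

## 3. Existence of quasi-greedy bases in $c_0$-sums

Let us call a norm-one functional $f$ *$\varepsilon$-flat* if
$$\sum_{i\in B}|f(e_i)|\le\varepsilon\quad\text{whenever}\quad\Phi(B)\le1/\varepsilon.$$
The absence of flat functionals is a strong restriction.

**Lemma 3.1.** *Let $E$ be a finite-dimensional space with a basis for which there is no $\varepsilon$-flat functional. Put $\mathcal F=\{B:\Phi(B)\le1/\varepsilon\}$. Then*
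$$\varepsilon\|f\|\le\max_{B\in\mathcal F}\sum_{i\in B}|f(e_i)|\le\varepsilon^{-1}\|f\|\qquad(f\in E^*).\tag{3.1}$$
*In particular, the basis is $\varepsilon^{-2}$-unconditional. If $\Phi(E)\ge2k/\varepsilon$, then $\ell_1^k$ is $2\varepsilon^{-4}$-complemented in $E$.*

*Proof.* The inequalities follow from the definitions. For the last assertion, choose $f$ of norm one with $\sum_i|f(e_i)|=\Phi(E)$. Write $f_B$ for its coordinate restriction to $B$.

If $R$ is the complement of a union of at most $k$ members of $\mathcal F$, then $\sum_{i\in R}|f(e_i)|\ge\Phi(E)/2$, so $\|f_R\|\ge1/2$. By (3.1) we can therefore select disjoint $B_1,\dots,B_k\in\mathcal F$ with $\sum_{i\in B_l}|f(e_i)|\ge\varepsilon/2$.

Choose $u_l$ supported on $B_l$ with $\|u_l\|\le1/\varepsilon$ and $f(u_l)\ge\varepsilon/2$. The functionals $f_l=f_{B_l}/f(u_l)$ are biorthogonal to the $u_l$. By unconditionality, $\|\sum c_lf_l\|\le2\varepsilon^{-3}\max|c_l|$. ∎

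**Theorem 3.2.** *Let $E_n$ be finite-dimensional spaces with $K$-quasi-greedy bases and $\sup_n\Phi(E_n)=\infty$. Put $Z=(\sum\oplus E_n)_{c_0}$. Then $Y\oplus Z$ has a conditional quasi-greedy basis for every space $Y$ with a basis.*

*Proof.* Suppose first that for every $\varepsilon>0$ some $E_n$ has an $\varepsilon$-flat functional. Then infinitely many do, since a fixed $E_n$ has none when $\varepsilon$ is small. Pass to a subsequence, and include the $c_0$-sum of the infinitely many omitted spaces in $Y$. We may thus assume that $E_n$ has an $\varepsilon_n$-flat functional $f_n$, where
$$d_n=\sum_{m\le n}(1+\dim E_m),\qquad\varepsilon_n=2^{-n}/(1+d_{n-1}).$$
Choose unit vectors $v_n\in E_n$ with $f_n(v_n)=1$. By the Pełczyński–Singer theorem [19], $Y$ has a normalized conditional basis $(y_n)$.

The spaces $X_n=E_n\oplus[y_n]$ form a decomposition of $Y\oplus Z$. For $\xi\in E_n$ and a scalar $\beta$, define
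$$T_n(\xi,\beta)=\xi+(\beta-f_n(\xi))v_n+f_n(\xi)y_n.$$
The inverse of $T_n$ sends $z+\alpha y_n$ to $(z+(\alpha-f_n(z))v_n,f_n(z))$. Both maps are bounded uniformly in $n$. Give $X_n$ the image under $T_n$ of the basis of $E_n$ followed by $(0,1)$. These bases are uniformly quasi-greedy.

Let $x,a,r$ be as in Lemma 2.2, and write $x_n=T_n(\xi_n,\beta_n)$. The $E_n$-components of the vectors $\mathcal G_ax_n$ are uniformly bounded, so their sum is bounded in $Z$. The $Y$-component of $\mathcal G_ax_n$ is $f_n(\mathcal G_a\xi_n)y_n$. For $n>r$, Lemma 2.1 gives
$$\Phi(\operatorname{supp}\mathcal G_a\xi_n)\le Cd_{n-1}.$$
This is at most $1/\varepsilon_n$ beyond an index $n_0$ independent of $x$ and $a$. For these $n$, flatness gives $|f_n(\mathcal G_a\xi_n)|\le C\varepsilon_n$, and (2.1) follows.

If the resulting basis were unconditional, so would be the decomposition $(X_n)$ and hence the sequence $(y_n)$. It is therefore conditional.

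Now suppose that, for some $\varepsilon$, no $E_n$ has an $\varepsilon$-flat functional. By Lemma 3.1, each $\ell_1^k$ is uniformly complemented in infinitely many $E_n$. Take a conditional quasi-greedy basis of $\ell_1$ [10], and let $L_m$ be the span of its first $m$ vectors. Each $L_m$ is uniformly complemented in some $\ell_1^k$. The bases of the $L_m$ are not uniformly unconditional, so by Lemma 3.1 they fall under the first case.

Let $Z'$ be the $c_0$-sum of the $L_m$, each repeated infinitely often. Then $Z'$ is complemented in $Z$ and $Z'\sim Z'\oplus Z'$. Hence $Y\oplus Z\sim(Y\oplus Z)\oplus Z'$, and the first case applies. ∎

**Theorem 3.3.** *Suppose that $X$ has a basis, that $X\sim c_0(X)$, and that $X$ is not isomorphic to $c_0$. The following are equivalent:*

1. *$X$ has a quasi-greedy basis.*
2. *There are constants $K,\lambda$ and finite-dimensional spaces $E_n$, each $\lambda$-complemented in $X$ and having a $K$-quasi-greedy basis, such that $\sup_n\Phi(E_n)=\infty$.*
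3. *Every space with a basis which contains a complemented copy of $X$ has a conditional quasi-greedy basis.*

*Proof.* For (1)⇒(2), use the initial segments of the basis. If $\Phi$ were bounded on them, the basis would be equivalent to that of $c_0$.

Assume (2), and repeat each $E_n$ infinitely often. The resulting $c_0$-sum $Z$ is complemented in $X$ and is isomorphic to its square. Any space $Y$ as in (3) thus satisfies $Y\sim Y\oplus Z$, and Theorem 3.2 applies. Clearly (3) implies (1). ∎

**Corollary 3.4.** *Let $T$ be an infinite compact metric space and let $E$ be an infinite-dimensional space with a basis. Then $C(T;E)$ has a conditional quasi-greedy basis in each of the following cases:*

1. *$E$ has a quasi-greedy basis and is not isomorphic to $c_0$.*
2. *$E$ is real and has finite cotype.*

*Proof.* The space $C(T;E)$ has a basis and contains $c_0(E)$ as a complemented subspace. It suffices to find spaces $E_n$ in $E$ as in Theorem 3.3(2). In the first case use initial segments.

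In the second case, if $E^*$ has no finite cotype, then the Maurey–Pisier theorem and duality give uniformly complemented copies of $\ell_1^n$ in $E$. Otherwise $E$ is $K$-convex, by the theorem of the recent preprint [18] that a real space with the approximation property is $K$-convex whenever it and its dual have finite cotype. Then $E$ contains uniformly complemented copies of $\ell_2^n$ by [11]. ∎

## 4. Complemented unconditional sequences

In the proof of Theorem 3.2 the displaced vectors $v_n$ became basis vectors. This was harmless because they lay in a $c_0$-sum. For a general host we shall carry the displaced vectors forward and exchange them again at each step. This requires flat subspaces of growing dimension.

**Lemma 4.1.** *Let $Z$ have a normalized $1$-unconditional basis. Suppose that every tail supports a finitely supported $\varepsilon$-flat functional, for every $\varepsilon>0$. Then there are $p\in[1,\infty]$ and $\lambda<\infty$ with the following property. For all $k,m$ and $\varepsilon>0$ there are operators $J:\ell_p^k\to Z$ and $P:Z\to\ell_p^k$ of norm at most $\lambda$, involving only finitely many coordinates, all beyond $m$, such that $PJ=\mathrm{id}$ and*
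$$\|J\xi\|_\infty\le\varepsilon\|\xi\|,\qquad\|Pz\|\le\varepsilon\|z\|_\infty\ \text{ if }\ \Phi(\operatorname{supp}z)\le1/\varepsilon.\tag{4.1}$$

*Proof.* For $t\ge1$, put
$$C_t=\operatorname{conv}\{z\in c_{00}:\|z\|_\infty\le t,\ \Phi(\operatorname{supp}z)\le t\}.$$
These sets are bounded and solid, and $C_t+C_t\subset C_{2t}$. Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. The closure $\mathcal I$ of $\bigcup_t(C_t)_{\mathcal U}$ is an ideal in the Banach lattice $Z_{\mathcal U}$.

For each $j$ choose disjoint $(1/j)$-flat functionals $f_{j,1},f_{j,2},\dots$ and norming unit vectors $v_{j,l}$ supported within their supports. The functionals $(f_{j,l})_j$ annihilate $\mathcal I$ and are biorthogonal to the vectors $(v_{j,l})_j$. Hence $Z_{\mathcal U}/\mathcal I$ is infinite-dimensional.

By Johnson and Tzafriri [14], an infinite-dimensional Banach lattice contains uniformly complemented copies of $\ell_p^k$ for some $p$. Choose corresponding maps $J^0,P^0$ for $Z_{\mathcal U}/\mathcal I$, with $\|J^0\|\le1$ and $\|P^0\|\le\lambda_0$, where $\lambda_0\ge1$ is independent of $k$.

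Represent a linear lifting of $J^0$ by a bounded sequence of operators $J_j:\ell_p^k\to Z$. For each $\xi$ in a finite $\frac12$-net of the unit sphere, choose $(w_{j,\xi})_j\in\mathcal I$ with $\lim_{\mathcal U}\|J_j\xi-w_{j,\xi}\|<2$. Set
$$w_j=\sum_\xi|w_{j,\xi}|,\qquad b_j=\sum_{l\le k}|J_je_l|,\qquad R=1+\sup_j\|b_j\|.$$
Compose $J_j$ with the coordinate projection onto
$$D_j=\{i>m:b_j(i)\le\varepsilon,\ w_j(i)\le b_j(i)/R\}.$$
The restrictions of $b_j$ to the complements of $D_j$ define an element of $\mathcal I$, so we still have a lifting. For $\mathcal U$-almost all $j$ the new operators are bounded by $3$ on the net, and so have norm at most $6$. They satisfy the first estimate in (4.1). At the cost of an error $1/j$, we may take $D_j$ finite.

Let $Z_t$ be $Z$ renormed with unit ball $\overline{\operatorname{conv}}(B_Z\cup C_t)$. The composition of the quotient map with $P^0$ has norm at most $\lambda_0$ on $(Z_t)_{\mathcal U}$. By local duality of ultraproducts [13], a finite-dimensional subspace of $((Z_t)_{\mathcal U})^*$ can be moved almost isometrically into $(Z_t^*)_{\mathcal U}$ while preserving its action on finitely many given vectors. Thus, for some $j$, there is $P_j:Z_t\to\ell_p^k$ with
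$$\|P_j\|\le2\lambda_0,\qquad\|J_j\|\le6,\qquad\|P_jJ_j-\mathrm{id}\|\le\tfrac12.$$
Take $J=J_j$ and $Pz=(P_jJ_j)^{-1}P_j(z1_{D_j})$. If $\Phi(\operatorname{supp}z)\le t$, then $\|Pz\|\le4\lambda_0\|z\|_\infty/t$. It remains to choose $t=4\lambda_0/\varepsilon$. ∎

**Theorem 4.2.** *Let $X$ be a real Banach space with a basis. Suppose that $X$ contains a complemented semi-normalized unconditional basic sequence with no subsequence equivalent to the unit vector basis of $c_0$. Then $X$ has a conditional quasi-greedy basis.*

*Proof.* If $\ell_1$ is complemented in $X$, then $X\sim X\oplus\ell_1$, and the result follows from [9, Corollary 7.3] and [10]. Assume that it is not. The given sequence is then weakly null. After passing to a subsequence and perturbing, we may suppose that it is a block basis $(e_i)$, associated with consecutive blocks of length at least two.

Put $Z=[e_i]$ and $Y=X/Z$. The blocks induce a decomposition of $Y$ whose summands are uniformly isomorphic to hyperplanes of those blocks. Any two hyperplanes of a space are uniformly isomorphic, so these summands have bases with bounded constants. Hence $X\sim Y\oplus Z$, and by [19] $Y$ has a normalized conditional basis $(y_n)$. Renorm $Z$ so that $(e_i)$ is normalized and $1$-unconditional.

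We claim that Lemma 4.1 applies. Otherwise (3.1) holds, for some $\varepsilon$, for all finitely supported functionals on some tail. Since there is no $c_0$-subsequence, the corresponding family $\mathcal F$ of finite sets is a countable compact subset of $\{0,1\}^{\mathbb N}$. By (3.1), the map $f\mapsto(\sum_{i\in B}f(e_i))_{B\in\mathcal F}$ embeds an infinite-dimensional subspace of $Z^*$ into the $c_0$-saturated space $C(\mathcal F)$. Thus $Z^*$ contains $c_0$. By the Bessaga–Pełczyński theorem, $\ell_1$ is complemented in $Z$, a contradiction.

Choose inductively consecutive intervals $I_n=(d_{n-1},d_n]$, with $d_0=0$, and maps $J_n,P_n$ supported on $I_n$, using Lemma 4.1 with
$$k=n,\qquad\varepsilon=\varepsilon_n=2^{-n}/(1+d_{n-1}).$$
Set $J_0=P_0=0$. Write $P_n=(P_n',P_n'')$ according to $\ell_p^n=\ell_p^{n-1}\oplus_p\mathbb R$. For $\xi\in[e_i:i\in I_n]$, define
$$T_n\xi=\xi-J_nP_n\xi+J_{n-1}P_n'\xi+(P_n''\xi)y_n.$$
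The ranges $X_n$ of these maps form a decomposition of $Y\oplus Z$. Indeed, its partial sum projections are the uniformly bounded operators $S_n^Y\oplus(S_{d_n}^Z-J_nP_n)$, where $S^Y$ and $S^Z$ denote basis projections.

For $x=(\sum\alpha_ny_n,z)$, put $z_n=z1_{I_n}$. The component of $x$ in $X_n$ is $T_n\xi_n$, where
$$\xi_n=z_n+J_n\big((P_{n-1}z,\alpha_n)-P_nz\big).\tag{4.2}$$
In particular the $T_n$ are uniform isomorphisms. Give $X_n$ the basis $(T_ne_i)_{i\in I_n}$.

Let $x,a,r$ be as in Lemma 2.2. By (4.1) and (4.2), $\|\xi_n-z_n\|_\infty\le C\varepsilon_n\le a/2$ for $n>\max(r,n_0)$, with a fixed $n_0$. For these $n$ we have $|\mathcal G_a\xi_n|\le2|z_n|$ coordinatewise, and
$$\Phi(\operatorname{supp}\mathcal G_a\xi_n)\le2/a\le1/\varepsilon_n.$$
The second estimate in (4.1) now gives $\|T_n\mathcal G_a\xi_n-\mathcal G_a\xi_n\|\le C\varepsilon_n$. The unconditionality of $(e_i)$ yields (2.1). As before, the basis is conditional because $y_n\in X_n$. ∎

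**Corollary 4.3.** *A real Banach space which has a quasi-greedy basis and does not contain $c_0$ has a conditional quasi-greedy basis. Every infinite-dimensional real Banach space contains a conditional quasi-greedy basic sequence.*

*Proof.* For the first statement, apply Theorem 4.2 if the given basis is unconditional. Zhu [21, Corollary 3.11] has recently shown that every infinite-dimensional Banach space contains a quasi-greedy basic sequence. This gives the second statement for spaces not containing $c_0$. Finally, $c_0$ contains $(\sum\oplus\ell_1^n)_{c_0}$, to which Theorem 3.3 applies. ∎

In particular, the original Tsirelson space has a conditional quasi-greedy basis, although by [9, Remark 5.8] it contains no almost greedy basic sequence.

## 5. Functions vanishing on finitely many lines

In this section $\Omega$ is $\mathbb B_2$ or $\mathbb D^2$. Its Shilov boundary, the sphere or $\mathbb T^2$, is denoted by $\Sigma$. Fix $N$. For $S\subset\{1,\dots,N\}$, write
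$$\beta_j=2^{j-1},\qquad\beta(S)=\sum_{j\in S}\beta_j.$$

**Lemma 5.1.** *There is $\delta=\delta(N)\in(0,1/2)$ with the following property. Let $\ell$ be a linear form on $\mathbb C^2$, and let $q_j$ be homogeneous polynomials of degrees $\beta_j$. Suppose that, for each $k<2^N$, the polynomials*
$$\ell^{\,k-\beta(S)}\prod_{j\in S}q_j\qquad(\beta(S)\le k)\tag{5.1}$$
*form a basis of the homogeneous polynomials of degree $k$. Suppose also that points $\zeta_s$, $s\in\{-1,1\}^N$, satisfy*
$$|\ell(\zeta_s)-1|<\delta,\qquad|q_j(\zeta_s)-s_j|<\delta.\tag{5.2}$$
*Let $h_k$ $(k\ge0)$ be homogeneous of degree $k$, with coefficients $c_{k,S}$ in the basis (5.1) when $k<2^N$. If every function $H(t,s)=\sum_kt^kh_k(\zeta_s)$ is holomorphic and bounded by $1$ for $|t|<1$, then*
$$\sum_{j=1}^N|c_{\beta_j,\{j\}}|\le3.$$

*Proof.* Below, $o(1)$ tends to zero with $\delta$, uniformly in all the data for fixed $N$. Let $\widehat H(k,S)$ be the Fourier–Walsh coefficients of $H$ on $\mathbb T\times\{-1,1\}^N$.

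The value of (5.1) at $\zeta_s$ is $\prod_{j\in S}s_j+o(1)$. Since the Walsh functions are orthonormal and $|h_k(\zeta_s)|\le1$, the coefficients $c_{k,S}$ are bounded. Moreover, for $k<2^N$,
$$\widehat H(k,S)=\begin{cases}c_{k,S}+o(1),&k\ge\beta(S),\\ o(1),&k<\beta(S).\end{cases}$$

For $\omega\in\mathbb T^N$, integrate $H$ against the Riesz product
$$\prod_{j=1}^N\big(1+s_j\operatorname{Re}(\omega_jt^{-\beta_j})\big),$$
which is nonnegative and has mean one. The coefficients that occur are $\widehat H(\sum_{j\in S}\pm\beta_j,S)$. They are $o(1)$ unless every sign is positive. Thus
$$\Big|\sum_S2^{-|S|}c_{\beta(S),S}\prod_{j\in S}\omega_j\Big|\le1+o(1).$$
The linear part of this polynomial has the same bound on $\mathbb T^N$. Hence $\sum_j|c_{\beta_j,\{j\}}|\le2+o(1)$. ∎

Such data exist with all the points on $\Sigma$. Put $\zeta(\theta)=(\cos\theta,\sin\theta)$ for the ball and $\zeta(\theta)=(e^{i\theta},e^{-i\theta})$ for the bidisc. Let $\ell$ and $q_1$ be the linear forms with
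$$\ell(\zeta(\theta))=\sqrt2\cos\theta,\qquad q_1(\zeta(\theta))=\sqrt2\sin\theta.$$
For small $\varepsilon>0$, define
$$q_{j+1}=\varepsilon^{-1}(q_j^2-\ell^{\,2^j}).$$
As a polynomial in $\ell$ and $q_1$, (5.1) has degree exactly $\beta(S)$ in $q_1$. This gives the basis property.

Given $s$, define $x_N=s_N$ and $x_j=s_j\sqrt{1+\varepsilon x_{j+1}}$ for $j<N$. Let $\zeta_s=\zeta(\arctan x_1)$. Then $q_j(\zeta_s)=x_j\ell(\zeta_s)^{\beta_j}$, so (5.2) holds for small $\varepsilon$. Fix such an $\varepsilon$. The $\zeta_s$ span distinct complex lines. This fact and (5.2) persist under small movements of the points along the curve $\zeta(\theta)$.

For a finite set $W\subset\Sigma$ whose points span distinct lines, let $m_r$ be the distribution of $rt\zeta$, with $t$ uniform on $\mathbb T$ and $\zeta$ uniform on $W$. Put
$$\Delta(f)=\int|f-f(0)|^2\,dm_{1/2}.$$
For holomorphic $f$, Parseval's identity gives
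$$\int|f|^2\,dm_r\ge|f(0)|^2+\Delta(f)\qquad(1/2\le r<1).\tag{5.3}$$
For $f\in A(\Omega)$ this also holds with $r=1$.

**Proposition 5.2.** *For every $N$ there are a set $W$ as above, polynomials $F_1,\dots,F_N$, a linear map $\Lambda:H^\infty(\Omega)\to\ell_1^N$ and an integer $L\ge1$ such that:*

1. *$\|F_j\|_\infty\le4$, and $F_j$ vanishes on the lines $\mathbb C\zeta$, $\zeta\in W$.*
2. *$\Lambda$ depends on finitely many Taylor coefficients at $0$, $\Lambda1=0$, and $\Lambda F_j=e_j$.*
3. *$\|\Lambda f\|_1\le7+L\Delta(f)$ whenever $\|f\|_\infty\le1$.*

*Proof.* We first find a homogeneous polynomial $g$ with distinct linear factors, all of whose zero lines meet $\Sigma$, such that
$$|g(\zeta_s)|\ge1,\qquad\|gq_j\|_\infty\le4.\tag{5.4}$$

For the ball take $g(z)=2\sum_s\langle z,\zeta_s\rangle^M$. On the sphere, $|\langle z,\zeta_s\rangle|=1$ only on the circle $\mathbb T\zeta_s$. By (5.2), both inequalities in (5.4) are strict for large $M$. A small perturbation makes the factors distinct.

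For the bidisc put $\rho(\lambda)=\max(1,\max_j|q_j(1,\lambda)|)$ on $\mathbb T$. By the Fejér–Riesz theorem there is a polynomial $Q$, without zeros in the closed disc, such that $1\le|Q|\rho\le2$ on $\mathbb T$. Let $d=\deg Q$ and $Q^*(\lambda)=\lambda^d\overline{Q(1/\bar\lambda)}$. Then $b=\lambda^MQ^*/Q$ is a Blaschke product of degree $M+d$. The polynomial $Q(1+b)$ has degree $M+d$ and has $M+d$ distinct zeros on $\mathbb T$. Let $g$ be its homogenization. Clearly $\|gq_j\|_\infty\le4$.

The solutions of $b=1$ become dense in $\mathbb T$ as $M\to\infty$. Move each $\zeta_s$ slightly so that the ratio $z_2/z_1$ of its coordinates is such a solution. There $\rho\le2$, so $|g(\zeta_s)|=2|Q|\ge1$.

In either case, let $W$ contain one point of $\Sigma$ from each zero line of $g$, and set $F_j=gq_j$. Suppose that $\|f\|_\infty\le1$ and that $f$ vanishes on these lines. Every homogeneous part of $f$ is divisible by $g$, so $f=\sum_kgh_k$. By the maximum principle,
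$$\Big|\sum_kt^kh_k(\zeta_s)\Big|=\Big|\frac{f(t\zeta_s)}{t^{\deg g}g(\zeta_s)}\Big|\le1.$$
Set $\Lambda f=(c_{\beta_j,\{j\}})_{j\le N}$. Then $\Lambda F_j=e_j$, and $\|\Lambda f\|_1\le3$ by Lemma 5.1. Extend the $j$th coordinate of $\Lambda$ to any linear functional of the homogeneous part of degree $\deg g+\beta_j$. This gives (1) and (2).

If $\|f\|_\infty\le1$ and $\Delta(f)=0$, then $f-f(0)$ vanishes on the lines, so $\|\Lambda f\|_1\le6$. The set $\{f:\|f\|_\infty\le1,\ \|\Lambda f\|_1\ge7\}$ is compact for locally uniform convergence. On it, $\Lambda$ is bounded and $\Delta$ is bounded away from zero. This gives (3). ∎

## 6. Quasi-greedy bases in ball and polydisc algebras

We have no control of the constant $L$. However, (5.3) shows that a large value of $\Delta(f)$ forces the mean of $|f|^2$ to increase. For a bounded function this cannot happen at many successive scales. We exploit this by averaging $\Lambda$ over scales.

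**Proposition 6.1.** *The spaces $\ell_1^N$ are uniformly complemented in $A(\mathbb D^2)$. The maps onto $\ell_1^N$ can be chosen to annihilate constants and to be continuous for locally uniform convergence.*

*Proof.* Use the objects of Proposition 5.2, and put $\eta=1/(2L)$. Normalizing $\sum_{\zeta\in W}(\langle z,\zeta\rangle/2)^R$ for large $R$ gives a polynomial $\tau$ with
$$\|\tau\|_\infty=1,\qquad|\tau|\ge1-\eta\ \text{ on }\operatorname{supp}m_1,\qquad\|\tau F_j\|_\infty\le\eta.$$
On $(\mathbb T^2)^L$ define
$$H_j(x_1,\dots,x_L)=\sum_{k=1}^L\tau(x_1)\cdots\tau(x_{k-1})F_j(x_k).$$
Since $|F_j|\le4(1-|\tau|)+\eta$, telescoping gives $|H_j|\le5$.

Let $Q$ be the product Fejér kernel on $(\mathbb T^2)^L$, of degree $d$ in each variable, where $d$ exceeds the degrees of the $H_j$. Take $M>2d+1$, and write $z^m=(z_1^m,z_2^m)$. Define
$$G_j(z)=H_j(z^M,\dots,z^{M^L}),\qquad Tf(x)=\int_{\mathbb T^2}f(z)\,Q(x_1z^{-M},\dots,x_Lz^{-M^L})\,dz.$$
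The sums $\sum_kM^k\alpha_k$, with $\alpha_k\in\{-d,\dots,d\}^2$, are distinct. Therefore $T1=1$ and $TG_j=Q*H_j$. By positivity, $\|T\|=1$.

Let $f\in A(\mathbb D^2)$ have norm at most one. Let $f_k$ be the Haar average of $Tf$ over $x_{k+1},\dots,x_L$. If a coordinate of $\alpha_k$ is negative, so is that coordinate of $\sum_{l\le k}M^l\alpha_l$. Hence $f_k$ is an analytic polynomial in $x_k$. It is bounded by one, and its value at $x_k=0$ is $f_{k-1}$. Put
$$Pf=\frac1L\sum_{k=1}^L\int\frac{\Lambda(f_k(x_1,\dots,x_{k-1},\cdot))}{\tau(x_1)\cdots\tau(x_{k-1})}\,dm_1^{k-1}.$$
By (5.3),
$$\sum_{k=1}^L\int\Delta(f_k(x_1,\dots,x_{k-1},\cdot))\,dm_1^{k-1}\le\sum_{k=1}^L\Big(\int|f_k|^2dm_1^k-\int|f_{k-1}|^2dm_1^{k-1}\Big)\le1.$$
Consequently $\|P\|\le(1-\eta)^{-L}(7+1)\le16$.

If $Tf$ is replaced by $H_j$ in the definition of $Pf$, the result is $e_j$, because $F_j(0)=0$ and $\Lambda1=0$. Thus $PG_j\to e_j$ as $d\to\infty$. The map $J:e_j\mapsto G_j$ has norm at most $5$ on $\ell_1^N$. For large $d$ we have $\|PJ-\mathrm{id}\|\le1/2$, and we replace $P$ by $(PJ)^{-1}P$. ∎

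For the ball we use automorphisms in place of the maps $z\mapsto z^M$.

**Proposition 6.2.** *The conclusions of Proposition 6.1 hold for $A(\mathbb B_2)$.*

*Proof.* We transfer the objects of Proposition 5.2 by a Cayley transform to
$$\mathcal S=\{(z,w):\operatorname{Im}z>|w|^2\}.$$
Arrange that $0$ goes to $o=(i,0)$ and that one of the discs $\mathbb D\zeta$, $\zeta\in W$, goes to the half-plane $\{w=0\}$. The other discs then have bounded images.

Multiply the $F_j$ by $(1-i\sigma z)^{-2}$ with $\sigma>0$ small, and put $u=\max_j|F_j|$. We obtain
$$\|\Lambda F_j-e_j\|_1\le\tfrac18,\qquad u\le4,\qquad u\le C_N(1+|z|)^{-2}.$$
The function $u$ vanishes on $\{w=0\}$ and on $\operatorname{supp}m_1$.

For $\gamma=(x_0+i|w_0|^2+ih,w_0)\in\mathcal S$, the automorphism
$$\varphi_\gamma(z,w)=\big(x_0+i|w_0|^2+hz+2i\sqrt h\,\bar w_0w,\ w_0+\sqrt h\,w\big)$$
sends $o$ to $\gamma$. We call $h$ the height of $\gamma$. Each slice $\{w=w_0\}$ is a half-plane. For $U\in C_0(\overline{\mathcal S})$, let $\widetilde U$ be the Poisson extension of its boundary values within each slice. This function is bounded and continuous on $\overline{\mathcal S}$.

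*Choice of constants.* Put $\theta=1/(8L)$. Choose $0<\kappa<1$ so that
$$\big||f(i+x,0)|^2-|f(o)|^2\big|\le1/L\qquad(|x|\le\kappa,\ \|f\|_\infty\le1).\tag{6.1}$$
For $R>2$, set $u^\sharp(z,w)=\sum_{l\in\mathbb Z\setminus\{0\}}u(z-lR,w)$. This function vanishes on $\{w=0\}$ and tends to zero uniformly on bounded sets as $R\to\infty$. Using also the decay of $u$, fix $R$ so large that
$$u+u^\sharp\le5,\qquad\int u^\sharp\,dm_1\le\theta,\qquad\|\Lambda f\|_1\le\tfrac18\ \text{ if }|f|\le u^\sharp.\tag{6.2}$$

*The inductive assertion.* We construct a finite set $\Gamma\subset\mathcal S$, positive weights $p_\gamma$ with sum $p$, and a probability measure $\nu$ on $\mathcal S$. Writing
$$U=\sum_{\gamma\in\Gamma}u\circ\varphi_\gamma^{-1},\qquad G_j=\sum_{\gamma\in\Gamma}F_j\circ\varphi_\gamma^{-1},$$
we require:

- (a) $\int|f|^2d\nu\ge\sum_\gamma p_\gamma(\Delta(f\circ\varphi_\gamma)-2/L)$ whenever $\|f\|_\infty\le1$;
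- (b) $\sup U<6$;
- (c) $\int\widetilde U\,d\nu\le2\theta p$;
- (d) $\|\Lambda(G_j\circ\varphi_\gamma)-e_j\|_1<1/2$ for all $j$ and $\gamma\in\Gamma$.

These conditions hold for $\Gamma=\emptyset$ and $\nu=\delta_o$. We show that, as long as $p<L$, we can increase $p$ by more than $\kappa/R$.

*The new points.* Replace $\nu$ by a finitely supported probability measure whose atoms lie in distinct slices. By tightness and equicontinuity, this can be done with an error at most $\kappa/(RL)$ in (a), uniformly in $f$, and at most $\theta\kappa/(2R)$ in (c).

Sweep each atom by the Poisson kernel onto the boundary line of its slice. Call the resulting measure $\omega$. Then $\int U\,d\omega\le1/3$. Hence there is a finite union $I$ of compact segments of these lines with
$$\omega(I)>1/2,\qquad\max_IU<1.$$

For small $h>0$, let $\nu_h$ be obtained by sweeping the atoms onto the lines at height $h$ instead. This does not decrease the integral of $|f|^2$, and it preserves that of $\widetilde U$. The new points $\gamma$ are the points at height $h$, directly above $I$, with $\operatorname{Re}z\in Rh\mathbb Z$. For each of them put
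$$I_\gamma=\{\varphi_\gamma(i+x,0):|x|\le\kappa\},\qquad p_\gamma=\nu_h(I_\gamma).$$
These intervals are disjoint. The sum $q$ of the new weights tends to $2\kappa\omega(I)/R$ as $h\to0$, so $q>\kappa/R$ for small $h$.

Form $\nu'$ from $\nu_h$ by replacing its restriction to each $I_\gamma$ with $p_\gamma(\varphi_\gamma)_*m_r$. Here $r\in[1/2,1)$ will be chosen last. By (5.3) and (6.1), each replacement changes the integral of $|f|^2$ by at least $p_\gamma(\Delta(f\circ\varphi_\gamma)-1/L)$. The spare amount $q/L$ covers the discretization error. Thus (a) holds for the new data.

*Verification of (b) and (d).* Let $V_a$ be the sum of $u\circ\varphi_\gamma^{-1}$ over the new points in the slice of an atom $a$. Let $V=\sum_aV_a$. We use three facts:

- $V_a$ vanishes on its own slice.
- $V_a\circ\varphi_\gamma\le u+u^\sharp$ for each new $\gamma$ in that slice.
- As $h\to0$, $V_a$ tends to zero uniformly outside any neighbourhood of the part of $I$ in that slice.

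The first two follow from the definitions. For the third, the first coordinate of $\varphi_\gamma^{-1}(z,w)$ is
$$h^{-1}\big(z-x_0-i|w_0|^2-2i\bar w_0(w-w_0)\big).$$
The expression in parentheses has imaginary part $\operatorname{Im}z-|w|^2+|w-w_0|^2$. It follows that its modulus is bounded below outside the neighbourhood. There $V_a$ is a sum of $O(1/h)$ terms, each of size $O(h^2)$.

Take disjoint neighbourhoods of the parts of $I$ in the different slices, on which $\sup U<1$. On them $V\le5+o(1)$, and elsewhere $V=o(1)$. This proves (b) for small $h$.

Condition (d) persists at the old points, since $V\to0$ locally uniformly in $\mathcal S$. At a new point $\gamma$, the old function $G_j\circ\varphi_\gamma$ differs from a constant by $o(1)$ near $o$. The new terms from other slices are also $o(1)$ there. These estimates are uniform in $\gamma$. By (6.2), the error in (d) is at most $1/8+1/8+o(1)$.

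*Verification of (c).* We first compute with $r=1$. As $h\to0$, both $I_\gamma$ and $(\varphi_\gamma)_*m_1$ concentrate at the point of $I$ below $\gamma$, uniformly in $\gamma$. The replacements therefore change the integral of $\widetilde U$ by $o(1)$.

The mass which is not replaced contributes $o(1)$ to the integral of $\widetilde V$, by the first and third facts above. The replaced mass lies on the boundary, where $\widetilde V=V$. Its contribution is at most
$$q\int(u+u^\sharp)\,dm_1+o(1)\le\theta q+o(1).$$
Altogether,
$$\int(\widetilde U+\widetilde V)\,d\nu'\le2\theta p+\tfrac12\theta q+\theta q+o(1)<2\theta(p+q)$$
for small $h$. Fix $h$. The inequality persists for $r<1$ close to one. This completes the inductive step.

*Conclusion.* After finitely many steps we have $p\ge L$. By (a),
$$p^{-1}\sum_\gamma p_\gamma\Delta(f\circ\varphi_\gamma)\le3/L\qquad(\|f\|_\infty\le1).$$
Hence $Pf=p^{-1}\sum_\gamma p_\gamma\Lambda(f\circ\varphi_\gamma)$ defines an operator of norm at most $10$. By (b), the map $J:e_j\mapsto G_j$ has norm at most $6$. By (d), $\|PJ-\mathrm{id}\|\le1/2$. Replace $P$ by $(PJ)^{-1}P$. ∎

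**Theorem 6.3.** *For $n\ge2$, both $A(\mathbb B_n)$ and $A(\mathbb D^n)$ contain a complemented copy of $(\sum_N\oplus\ell_1^N)_{c_0}$.*

*Proof.* Restriction to the first two coordinates reduces the problem to $n=2$. Realize the domain as $\mathcal S$ or as a product of two upper half-planes. Let $J_N,P_N$ be the maps obtained above.

Multiply the range of $J_N$ by $(1-i\sigma z)^{-1}$ in the first model, and by $(1-i\sigma z)^{-1}(1-i\sigma w)^{-1}$ in the second. For small $\sigma>0$ a small correction to $P_N$ restores $P_NJ_N=\mathrm{id}$. Thus the functions in the range of $J_N$ may be assumed to vanish at infinity.

In the respective models put
$$\psi_h(z,w)=(N+hz,\sqrt h\,w),\qquad\psi_h(z,w)=(N+hz,N+hw).$$
As $h\to0$, these maps tend locally uniformly to a boundary point $b_N$. Define
$$J_N'\xi=(J_N\xi)\circ\psi_h^{-1},\qquad P_N'f=P_N(f\circ\psi_h).$$
Then $P_N'f\to0$ for each fixed $f$ in the algebra. Also $J_N'\xi\to0$ uniformly outside any neighbourhood of $b_N$, uniformly for $\|\xi\|\le1$.

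Fix disjoint neighbourhoods $O_N$ of the $b_N$ and a dense sequence $(f_k)$ in the algebra. Choosing $h=h_N$ successively, we can ensure that

- $|J_N'\xi|\le2^{-N}\|\xi\|$ outside $O_N$;
- $\|P_N'f_k\|\le2^{-N}$ for $k\le N$;
- $\|P_M'J_N'\|\le2^{-M-N-1}$ for $M\ne N$.

Then $J(\xi_N)=\sum J_N'\xi_N$ is bounded on the $c_0$-sum, and $Pf=(P_N'f)_N$ is a bounded map into it. Since $\|PJ-\mathrm{id}\|\le1/2$, the result follows. ∎

**Theorem 6.4.** *Each of the algebras $A(\mathbb B_n)$ and $A(\mathbb D^n)$ has a quasi-greedy Schauder basis if and only if $n\ge2$. This holds whether they are regarded as complex or as real Banach spaces.*

*Proof.* The case $n=1$ is [9, Corollary 8.8], together with the observation after Lemma 2.1. By the same observation it suffices to construct complex bases for $n\ge2$.

These algebras have Schauder bases. For the polydisc, take tensor products of Bočkarev's basis [4]. For the ball see Bourgain [8]. In every dimension one may also use Lusky's criterion [17]: a space has a basis if it admits finite-rank operators $R_k$ converging strongly to the identity, with $R_kR_l=R_{\min(k,l)}$ for $k\ne l$, whose consecutive differences factor uniformly through spaces $\ell_\infty^m$.

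To apply it, let $R_k$ multiply the homogeneous part of degree $j$ by $\chi(j/2^k)$, where $\chi$ is smooth, equals one on $[0,1]$ and vanishes on $[2,\infty)$. Summation by parts in the Szegő expansion bounds the kernel of $R_k-R_{k-1}$ on the sphere by
$$C2^{kn}(1+2^k|1-\langle z,\zeta\rangle|)^{-n-1}.$$
This has bounded integral. So the differences extend to uniformly bounded finite-rank operators from the continuous functions on the sphere into $A(\mathbb B_n)$, which gives the factorizations.

Finally, $Z=(\sum\oplus\ell_1^N)_{c_0}$ has an unconditional basis, is isomorphic to $c_0(Z)$, and is not isomorphic to $c_0$. The result now follows from Theorem 6.3 and Theorem 3.3(3). ∎

**Remark 6.5.** These algebras have the Dunford–Pettis property [7], so no infinite-dimensional reflexive space could have served as a complemented host. By Theorem 6.3 their duals contain the spaces $\ell_\infty^N$ uniformly when $n\ge2$. In particular the duals do not satisfy Grothendieck's theorem, which is why the obstruction of [9] disappears in several variables.

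**Remark 6.6.** We do not know whether the hypothesis of Theorem 4.2 can be weakened to require only that the whole unconditional sequence be inequivalent to the basis of $c_0$. We also leave open whether $C^1([0,1]^2)$ has a quasi-greedy basis.

## References

[1] F. Albiac, J. L. Ansorena, P. M. Berná and P. Wojtaszczyk, *Greedy approximation for biorthogonal systems in quasi-Banach spaces*, Dissertationes Math. 560 (2021).

[2] F. Albiac, J. L. Ansorena, S. J. Dilworth and D. Kutzarova, *Building highly conditional almost greedy and quasi-greedy bases in Banach spaces*, J. Funct. Anal. 276 (2019).

[3] F. Albiac, J. L. Ansorena and V. Temlyakov, *Twenty-five years of greedy bases*, arXiv:2405.20939.

[4] S. V. Bočkarev, *Existence of a basis in the space of functions analytic in the disc, and some properties of Franklin's system*, Mat. Sb. 95 (1974).

[5] J. Bourgain, *Some remarks on Banach spaces in which martingale difference sequences are unconditional*, Ark. Mat. 21 (1983).

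[6] J. Bourgain, *New Banach space properties of the disc algebra and $H^\infty$*, Acta Math. 152 (1984).

[7] J. Bourgain, *The Dunford–Pettis property for the ball-algebras, the polydisc-algebras and the Sobolev spaces*, Studia Math. 77 (1984).

[8] J. Bourgain, *Homogeneous polynomials on the ball and polynomial bases*, Israel J. Math. 68 (1989).

[9] S. J. Dilworth, N. J. Kalton and D. Kutzarova, *On the existence of almost greedy bases in Banach spaces*, Studia Math. 159 (2003).

[10] S. J. Dilworth and D. Mitra, *A conditional quasi-greedy basis of $l_1$*, Studia Math. 144 (2001).

[11] T. Figiel and N. Tomczak-Jaegermann, *Projections onto Hilbertian subspaces of Banach spaces*, Israel J. Math. 33 (1979).

[12] T. W. Gamelin, *Uniform Algebras and Jensen Measures*, Cambridge Univ. Press, 1978.

[13] S. Heinrich, *Ultraproducts in Banach space theory*, J. Reine Angew. Math. 313 (1980).

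[14] W. B. Johnson and L. Tzafriri, *On the local structure of subspaces of Banach lattices*, Israel J. Math. 20 (1975).

[15] S. V. Konyagin and V. N. Temlyakov, *A remark on greedy approximation in Banach spaces*, East J. Approx. 5 (1999).

[16] J. Lindenstrauss and L. Tzafriri, *Classical Banach Spaces I, II*, Springer, 1977, 1979.

[17] W. Lusky, *On Banach spaces with bases*, J. Funct. Anal. 138 (1996).

[18] OpenAI, *The cotype–cotype conjecture under the approximation property*, preprint, 2026, github.com/openai/math.

[19] A. Pełczyński and I. Singer, *On non-equivalent bases and conditional bases in Banach spaces*, Studia Math. 25 (1964).

[20] P. Wojtaszczyk, *Greedy algorithm for general biorthogonal systems*, J. Approx. Theory 107 (2000).

[21] Y. Zhu, *Elton's near unconditionality constant*, arXiv:2612.38235.
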